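\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=20mm,bottom=20mm,left=28mm,right=28mm]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cond}{\mathbf{C}}
\newcommand{\wunam}{\mathbf{W}}
\newcommand{\cons}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\mov}{MoV}
\newcommand{\hl}[1]{\textnormal{\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\newtheorem{eg}[prop]{Example}

\begin{document}

\title{A universal law for the margin of victory of votewise Condorcet rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A votewise Condorcet rule elects the candidate who can be made a Condorcet winner most cheaply, where a distance on rankings prices the change to each vote and a norm combines the prices. Dodgson's rule is the best known example. Hadjibeyli and Wilson asked whether the boundaries between the winning regions of such rules are small. We measure these boundaries by the margin of victory of an election in which $n$ voters rank $m$ candidates independently and uniformly at random.

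We show that, in the limit, the answer does not depend on the distance. Take any neutral metric on rankings and any $\ell^p$-norm with $p<\infty$. If $m\to\infty$ and $n\geq m^5$, then the margin of victory divided by $\sqrt{n/(96\log m)}$ converges in distribution to a standard exponential variable. The same holds for the Young, maximin and Borda rules. It also holds for every symmetric, strictly monotone norm when $n\geq(qm)^5$, where $q$ is the number of nonzero values of the metric. The corresponding statement for the weak unanimity consensus is false.

The lower bound on the margin is explicit, holds for all $m$ and $n$, and needs neither neutrality nor symmetry. For fixed $m$ and $n\to\infty$, it shows that the margin is stochastically at least $1-1/m$ times that of Borda's rule.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

This paper concerns how much of the behaviour of a distance rationalizable voting rule is fixed by its notion of consensus, whatever distance is used.

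A distance rationalizable rule returns the winner of the nearest election in which there is a consensus. Since unrestricted distances can produce almost any rule, Elkind, Faliszewski and Slinko \cite{EFS2015} proposed using \emph{votewise} distances, which compare two elections voter by voter. With the Condorcet consensus these give a large family, including Dodgson's rule and the voter replacement rule \cite{EFS2012}. Hadjibeyli and Wilson \cite{HaWi} related the winning regions of votewise rules to Voronoi cells for Wasserstein distances, and found that the boundaries between cells can be large. They expressed doubts about the Condorcet consensus, because its sets touch one another. They ended by asking whether Dodgson's rule, the other votewise Condorcet rules and maximin have small and well-behaved boundaries.

One way to measure a boundary is by the probability that a random election lies within $k$ changed votes of it. This is the distribution of the \emph{margin of victory}, which also measures resistance to bribery and miscounting. Much is known when the number $m$ of candidates is fixed. For generalized scoring rules, also called hyperplane rules, the critical number of voters has order $\sqrt n$ \cite{XiCo2008}. Mossel, Procaccia and R\'acz \cite{MPR2013} proved that a limit distribution exists on this scale, and Xia \cite{Xia2023} obtained probabilities $\Theta(\min(1,k/\sqrt n))$ for many common rules. Pritchard and Wilson \cite{PrWi2009} found the limit law of the smallest manipulating coalition for positional rules, and used it to compare them. The constants in these results depend on the rule and on $m$. Moreover, Dodgson's rule is not a hyperplane rule \cite{MPR2013}.

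Dodgson's rule has been treated separately, again for fixed $m$. Under impartial culture it agrees with Tideman's rule with high probability \cite{MPS2008}, and McCabe-Dansted \cite{McCa} showed that it is tied on a vanishing fraction of anonymous profiles. We know of no earlier limit law for the margin of victory of a Condorcet rule as $m$ grows.

\subsection{Outline of paper and our contribution}

Our main result, Theorem~\ref{thm:main}, applies to every neutral metric on rankings and every $\ell^p$-norm with $p<\infty$. It states that under impartial culture, if $m\to\infty$ and $n\geq m^5$, then the margin of victory of the resulting Condorcet rule satisfies
\[
\PP\Big(\mov>x\sqrt{n/\log m}\Big)\longrightarrow e^{-4\sqrt6\,x}\qquad(x>0).
\]
The metric and $p$ may vary arbitrarily with $m$ and $n$. The theorem also covers all symmetric, strictly monotone norms, under a stronger condition on $n$. In this sense all these rules have boundaries of the same size, including the leading constant.

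Section~\ref{s:defs} fixes notation. In Section~\ref{s:scores} we show how a score responds when a random set of voters change their votes. The estimate does not involve the values of the distance, and this is why our results are uniform.

Section~\ref{s:small} gives an explicit lower bound on the margin, valid for all $m$ and $n$, all quasimetrics and all strictly monotone norms (Proposition~\ref{prop:lower}). A consequence is a comparison with Borda's rule for each fixed $m$ (Corollary~\ref{cor:borda}).

The matching upper bound takes two steps. In Section~\ref{s:tournament} we use duality for a transportation problem to show that, under the assumptions of the main result, scores are nearly a symmetric function of the pairwise margins. In Section~\ref{s:gauss} we analyse all such functions at once, in the Gaussian limit. Section~\ref{s:law} completes the proof, extends it to the Young, maximin and Borda rules, and gives examples in which the hypotheses and the conclusion fail.

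\section{Basic definitions}\label{s:defs}

Logarithms are natural. Inequalities between vectors hold coordinatewise, and a number added to a vector is added to every coordinate.

\begin{defn}
Let $C$ be a set of $m\geq2$ \hl{candidates} and $L(C)$ the set of strict rankings of $C$. An \hl{election} is an element $E=(E_1,\dots,E_n)$ of $L(C)^n$. A \hl{rule} assigns to each election a nonempty set of candidates. It is \hl{neutral} if it commutes with renaming the candidates.

For $a\neq c$, let $\sigma_{ac}(r)$ be $1$ if $r$ ranks $a$ above $c$, and $-1$ otherwise. The \hl{pairwise margins} are $M_{ac}(E)=\sum_i\sigma_{ac}(E_i)$. We write $M_a(E)$ for the vector $(M_{ac}(E))_{c\neq a}$.
\end{defn}

\subsection{Consensus and distances}

\begin{defn}
The \hl{Condorcet consensus} $\cond$ consists of the sets $\cond_a=\{E:M_a(E)\geq1\}$. The \hl{weak unanimity consensus} $\wunam$ consists of the sets $\wunam_a$ of elections in which everyone ranks $a$ first. Given a consensus $\cons$ and a distance $\delta$ on elections, the rule $\R(\cons,\delta)$ selects the candidates $a$ minimizing $\min_{F\in\cons_a}\delta(E,F)$.
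\end{defn}

\begin{defn}\label{def:votewise}
Let $d$ be a finite quasimetric on $L(C)$, that is, a metric except that $d(r,r')$ may differ from $d(r',r)$. Let $N$ be a norm on $\reals^n$. The associated \hl{votewise distance} is
\[
d^N(E,F)=N\big(d(E_1,F_1),\dots,d(E_n,F_n)\big).
\]
We call it \hl{strict} if $N$ is strictly monotone: $N(x)<N(y)$ whenever $0\leq x\leq y$ and $x\neq y$. We call it \hl{regular} if in addition $d$ is neutral (invariant under renaming candidates) and $N$ is symmetric (invariant under permuting coordinates).

For a regular distance we put $q=1$ if $N$ is an $\ell^p$-norm. Otherwise $q$ is the number of distinct nonzero values of $d$.
\end{defn}

\begin{eg}
Write $d^p$ when $N=\ell^p$. This is strict for $1\leq p<\infty$. Let $d_H$ be the discrete metric, and let $d_K$ count swaps of adjacent candidates. Then $\R(\cond,d_K^1)$ is Dodgson's rule and $\R(\cond,d_H^1)$ is the voter replacement rule, while $\R(\wunam,d_K^1)$ and $\R(\wunam,d_H^1)$ are the Borda and plurality rules. Whatever the norm, $q\leq\binom m2$ for $d_K$, and $q<m!$ for every neutral $d$.
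\end{eg}

\subsection{Boundaries and the margin of victory}

\begin{defn}
The \hl{margin of victory} $\mov(E)$ under a rule $R$ is the least $k\geq0$ for which there is no candidate $a$ such that $R(E')=\{a\}$ for every $E'$ differing from $E$ in at most $k$ votes.
\end{defn}

Thus $\mov(E)=0$ exactly when $E$ is tied, that is, when $E$ is in the boundary as defined in \cite{HaWi}. Otherwise $\mov(E)$ is the number of votes that must be changed to leave the region in which the current winner wins alone.

\subsection{Probabilistic background}

Unless otherwise stated, a random election follows \hl{impartial culture}: the votes are independent and uniform on $L(C)$. Limits are taken along arbitrary sequences of $m$, $n$ and distances satisfying the stated conditions. ``With high probability'' means with probability tending to $1$.

We use the following standard inequalities \cite{BLM2013}.
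\begin{itemize}
\item (Hoeffding) $\PP(M_{ac}(E)>\sqrt{2n\Lambda})\leq e^{-\Lambda}$ for $\Lambda>0$.
\item (Bernstein) A sum of independent centred variables, each of absolute value at most $2$ and with total variance at most $V$, exceeds $\sqrt{2V\Lambda}+2\Lambda$ with probability at most $e^{-\Lambda}$.
\item (Chernoff) A binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
\item A $c$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2c^2)}$.
\end{itemize}
The upper tail $Q$ of the standard normal distribution satisfies $e^{-x^2/2}/(6x)\leq Q(x)\leq e^{-x^2/2}$ for $x\geq1$. Comparing densities gives
\begin{equation}\label{eq:tail}
Q(x+\delta)\leq e^{-\delta x}Q(x)\qquad(x,\delta\geq0).
\end{equation}

\section{Scores and their perturbation}\label{s:scores}

In this section and the next, $d^N$ is a strict votewise distance. One changed vote can alter a score by a very large or a very small amount, depending on $d$. We therefore vary the pairwise margin that a candidate is asked to reach, and express all estimates in terms of that margin.

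\begin{defn}
For real $t$, the \hl{score of $a$ at level $t$} is
\[
f_a(E,t)=\min\{d^N(E,F):M_a(F)\geq t\}.
\]
For an integer $k\geq0$, we say that $a$ \hl{leads by $k$} if $f_a(E,1+2k)<f_b(E,1-2k)$ for all $b\neq a$.
\end{defn}

The score is nondecreasing in $t$. It is finite for $t\leq n$ and is taken to be $\infty$ for $t>n$. The winners under $\R(\cond,d^N)$ are the minimizers of $f_a(E,1)$.

\begin{prop}\label{prop:lead}
\leavevmode
\begin{enumerate}
\item[(i)] If $a$ leads by $k$, then $a$ is the unique winner and $\mov(E)>k$.
\item[(ii)] If $f_a(E,3+2k)\leq f_b(E,1-2k)$ for all $b\neq a$, then $a$ leads by $k$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Suppose that $E'$ agrees with $E$ outside a set $S$ of voters. Given $F$, let $F'$ agree with $E'$ on $S$ and with $F$ elsewhere. This sets the distances of the voters in $S$ to zero and preserves the others, so
\begin{equation}\label{eq:splice}
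d^N(E',F')\leq d^N(E,F).
\end{equation}
If $|S|\leq k$, the pairwise margins of $F$ and $F'$ differ by at most $2k$. Hence $f_c(E',t-2k)\leq f_c(E,t)$ for all $c$ and $t$, and likewise with $E,E'$ exchanged. Therefore
\[
f_a(E',1)\leq f_a(E,1+2k)<f_b(E,1-2k)\leq f_b(E',1).
\]

(ii) The hypothesis makes $f_a(E,3+2k)$ finite. If it is positive, take an optimal $F$ and restore one changed vote. The distance strictly decreases and each pairwise margin falls by at most $2$, so $f_a(E,1+2k)<f_a(E,3+2k)$. If it is zero, then $M_{ba}(E)\leq-3-2k$, so $f_b(E,1-2k)>0=f_a(E,1+2k)$.
\end{proof}

The device of undoing one change appears for Dodgson's rule in \cite[Lemma 4.2]{McCa}. The next result is our basic tool. The argument in (i) loses $2$ for every changed voter, but when these voters are chosen at random the losses nearly cancel.

\begin{prop}\label{prop:resample}
Let $(E_i,E_i')$, $1\leq i\leq n$, be independent pairs of random rankings, not necessarily uniform, with $\PP(E_i'\neq E_i\mid E_i)\leq\theta\leq1$. Fix $a\in C$, $t\in\reals$ and $D,\Lambda>0$. Put
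\[
\eta=\theta D+3\sqrt{\theta n\Lambda}+2\Lambda,\qquad
\gamma=\min_{c\neq a}\big(M_{ac}(E')-M_{ac}(E)\big).
\]
Outside an event of probability at most $me^{-\Lambda}$, if $M_a(E)\geq t-D$ then
\[
f_a(E',t+\gamma-\eta)\leq f_a(E,t).
\]
\end{prop}

\begin{proof}
Condition on $E$. We may assume that $M_a(E)\geq t-D$ and that $f_a(E,t)$ is finite, attained at $F$. The events $E_i'\neq E_i$ are independent and have probability at most $\theta$. Using extra randomness, enlarge the set of changed voters to a set $S$ that contains each voter independently with probability exactly $\theta$.

Define $F'$ as in \eqref{eq:splice}, and let $g_{ic}=\sigma_{ac}(F_i)-\sigma_{ac}(E_i)$. Then
\[
M_{ac}(F')=\Big(M_{ac}(F)-\sum_{i\in S}g_{ic}\Big)+\big(M_{ac}(E')-M_{ac}(E)\big).
\]
The first bracket has mean $(1-\theta)M_{ac}(F)+\theta M_{ac}(E)\geq t-\theta D$ and variance at most $4\theta n$. By Bernstein's inequality it is at least $t-\eta$ for all $c$, except with probability at most $me^{-\Lambda}$. In that case $M_a(F')\geq t+\gamma-\eta$, and \eqref{eq:splice} gives the result.
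\end{proof}

The term $\theta D$ is where the Condorcet consensus matters. A typical election is close to every $\cond_a$, so $D$ can be taken much smaller than $n$.

\section{Small boundaries}\label{s:small}

\subsection{A lower bound on the margin}

Let $y_a(r)=\frac1{m-1}\sum_{c\neq a}\sigma_{ac}(r)$ be the Borda score of $a$ in $r$, scaled to $[-1,1]$. For uniform $r$ it is uniform on $m$ equally spaced points. By symmetry among the opponents of $a$,
\[
\EE[y_a\sigma_{ac}]=\EE[y_a^2]=v:=\frac{m+1}{3(m-1)}>\frac13.
\]
With $h=\lambda/(m-1)>0$ we have $\EE e^{\lambda y_a}=\sinh(mh)/(m\sinh h)\leq e^{v\lambda^2/2}$, because $\log(\sinh(h)/h)-h^2/6$ is decreasing. The usual bound for a maximum of sub-Gaussian variables gives
\begin{equation}\label{eq:max}
\EE\max_a\sum_iy_a(E_i)\leq\sqrt{2nv\log m}.
\end{equation}

\begin{prop}\label{prop:lower}
Let $d^N$ be a strict votewise distance, and let $m\geq2$, $n\geq1$ and $k\geq0$ be integers. Put $\Lambda=\log(3m^3n)$ and $K=(2\sqrt k+21\sqrt\Lambda)^2$. Then for the rule $\R(\cond,d^N)$,
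\[
\PP(\mov>k)\geq\PP(\text{some candidate leads by }k)\geq
\exp\left(-K\sqrt{\frac{6\log m}{n}}-\frac{9K^2}{n}\right)-\frac1n.
\]
\end{prop}

\begin{proof}
The idea is that a candidate who still has the best score after being randomly demoted must have had a lead.

If $K>\sqrt{n\Lambda}$ the last expression is negative, so assume $K\leq\sqrt{n\Lambda}$. Put $\theta=K/(nv)$ and $D=4\sqrt{n\Lambda}$. Then $\theta\leq3K/n\leq3\Lambda/K<1/2$, and the number $\eta$ of Proposition~\ref{prop:resample} is at most $14\Lambda+6\sqrt{K\Lambda}$. Since
\[
K-18\sqrt{K\Lambda}=(2\sqrt k+21\sqrt\Lambda)(2\sqrt k+3\sqrt\Lambda)\geq4k+63\Lambda,
\]
we have
\begin{equation}\label{eq:K}
K\geq4k+2+3\eta.
\end{equation}
Let $t_0=1-2k-\eta$. Partition the elections into sets $U_a$, $a\in C$, so that $a$ has minimum score at level $t_0$ throughout $U_a$.

Fix $a$ and obtain $E^a$ from $E$ as follows. Independently for each voter with $y_a(E_i)>0$, with probability $\theta y_a(E_i)$ move $a$ from its position $j$ down to position $m+1-j$, keeping the order of the other candidates. This move changes the sign of $y_a$. Hence $E_i^a$ has density $1-\theta y_a$ with respect to the uniform distribution. The probability that a vote was changed is at most $\theta$, whether we condition on $E_i$ or on $E_i^a$. So Proposition~\ref{prop:resample} applies in both directions.

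The difference $M_{ac}(E)-M_{ac}(E^a)$ is a sum of independent variables with values in $\{0,2\}$. It has mean $n\theta v=K$ and variance at most $4\theta n$. Except with probability at most $(m^2+m)e^{-\Lambda}$, all these differences are within $\eta$ of $K$, and all pairwise margins of $E$ have absolute value at most $\sqrt{2n\Lambda}$. Since $\eta\leq K/3$, all pairwise margins of $E$ and $E^a$ are then at least $1-D$.

Apply Proposition~\ref{prop:resample} from $E^a$ to $E$ for candidate $a$ at level $t_0$; here $\gamma\geq K-\eta$. Apply it also from $E$ to $E^a$ for each $b\neq a$ at level $1-2k$; here $\gamma\geq0$. By \eqref{eq:K}, outside an event of total probability at most $3m^2e^{-\Lambda}=1/(mn)$,
\[
f_a(E,3+2k)\leq f_a(E^a,t_0),\qquad f_b(E^a,t_0)\leq f_b(E,1-2k)\quad(b\neq a).
\]
If also $E^a\in U_a$, then $a$ leads by $k$ in $E$, by Proposition~\ref{prop:lead}(ii). At most one candidate can lead, so
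\begin{equation}\label{eq:tilt}
\PP(\text{some candidate leads by }k)+\frac1n
\geq\sum_a\PP(E^a\in U_a)
\geq\EE\min_a\prod_i\big(1-\theta y_a(E_i)\big).
\end{equation}
The second inequality uses the density of $E^a$ and the fact that the $U_a$ form a partition.

Finally, $\log(1-u)\geq-u-u^2$ for $|u|\leq1/2$. By Jensen's inequality and \eqref{eq:max}, the last expectation is at least $\exp(-\theta\sqrt{2nv\log m}-\theta^2n)$. The result follows from $v>1/3$.
\end{proof}

\begin{cor}\label{cor:lower}
For strict votewise distances, if $m\to\infty$ and $n/\log^3m\to\infty$, then for each $x>0$ the rule $\R(\cond,d^N)$ satisfies
\[
\liminf\PP\Big(\mov>x\sqrt{n/\log m}\Big)\geq e^{-4\sqrt6\,x}.
\]
\end{cor}

\begin{proof}
For $k=\lfloor x\sqrt{n/\log m}\rfloor$ we have $\Lambda/k\to0$. Hence $K\sim4k$ and $K^2/n\to0$.
\end{proof}

\begin{cor}\label{cor:borda}
Fix $m\geq2$ and $x>0$. For strict votewise distances, which may depend on $n$,
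\[
\liminf_{n\to\infty}\PP\Big(\mov_{\R(\cond,d^N)}>\big(1-\tfrac1m\big)x\sqrt n\Big)
\geq\lim_{n\to\infty}\PP\big(\mov_{\mathrm{Borda}}>x\sqrt n\big).
\]
\end{cor}

\begin{proof}
The vector $(n^{-1/2}\sum_iy_a(E_i))_a$ converges in distribution to a centred Gaussian vector $B$ with variances $v$ and covariances $-v/(m-1)$. Take $k=\lfloor(1-1/m)x\sqrt n\rfloor$ in \eqref{eq:tilt}, so that $\theta\sqrt n\to\tau:=4(1-1/m)x/v$. By expanding the logarithm of the product and using Fatou's lemma, the lower limit is at least
\[
\EE\exp\big(-\tau\max_aB_a-\tau^2v/2\big).
\]
Weighting the law of $B$ by $\exp(-\tau B_a-\tau^2v/2)$ shifts each $B_a-B_c$ down by $\tau vm/(m-1)=4x$. Splitting according to the maximizing $a$ therefore shows that this expectation is the probability that the two largest coordinates of $B$ differ by more than $4x$.

One changed vote alters $\sum_i(y_a(E_i)-y_b(E_i))$ by at most $4$. This is attained by exchanging $a$ and $b$ in a vote that ranks $a$ first and $b$ last. With high probability there are linearly many such votes for every pair. So the same probability is the limit for Borda's rule.
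\end{proof}

\subsection{A tail bound}

To pass from distributions to means we need an exponential tail. The following is a form of the discrete isoperimetric inequalities of Talagrand \cite{Tala1993} and Bobkov and G\"otze \cite{BoGo1999}. We include a proof for completeness.

\begin{prop}\label{prop:iso}
For every neutral rule, if $n\geq2\log m$ then $\PP(\mov>k)\leq\exp\big(-k\sqrt{\log m/(32n)}\big)$ for all integers $k\geq0$.
\end{prop}

\begin{proof}
Let $A$ be a set of elections with $0<p:=\PP(A)\leq1/m$. Let $\partial A$ consist of the elections in $A$ from which one changed vote leads outside $A$, and put $\delta=4\PP(\partial A)/p>0$. We claim that $\delta\geq\sqrt{\log m/(2n)}$. We may assume $\delta\leq1/2$.

Let $p_i$ and $b_i$ be the conditional probabilities of $A$ and $\partial A$ given the first $i$ votes, and let $G_i$ be the event $b_i\leq\delta p_i$. Stopping at the first failure shows that $\PP(A\text{ and some }G_i\text{ fails})\leq\PP(\partial A)/\delta=p/4$.

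Given the first $i-1$ votes, let $\mu$ be the least possible value of $p_i$, and let $\mu'=\mu/(1-\delta)$. Then $p_i-\mu\leq b_i$, so $\mu\leq p_i\leq\mu'$ on $G_i$. It follows that $p_i^2\mathbf 1_{G_i}\leq(\mu+\mu')p_i-\mu\mu'$. The conditional mean of the right side is
\[
p_{i-1}^2+(p_{i-1}-\mu)(\mu'-p_{i-1})\leq p_{i-1}^2+(\mu'-\mu)^2/4\leq(1+\delta^2)p_{i-1}^2.
\]
Iterating gives $3p/4\leq\EE[p_n^2\prod_i\mathbf 1_{G_i}]\leq(1+\delta^2)^np^2$. Hence $n\delta^2\geq\log(3m/4)\geq\frac12\log m$, proving the claim.

Now take $A=\{E:a\text{ wins},\ \mov(E)>j\}$. Removing $\partial A$ leaves the corresponding set for $j+1$. Apply the claim for $j=0,\dots,k-1$ and sum over $a$.
\end{proof}

\section{Reduction to pairwise margins}\label{s:tournament}

From now on $d^N$ is regular. A score depends on the whole profile, because the cheap changes available to a voter depend on that voter's ranking. We show that the supply of cheap changes in a random election is essentially deterministic. This holds even when $n$ is far smaller than $m!$, so that most rankings do not occur.

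\subsection{A transportation problem}

Define $\kappa(r,r')\in\reals_+^q$ as follows. If $N=\ell^p$, let $\kappa=d(r,r')^p$. Otherwise let $\kappa_j(r,r')$ be the indicator that $d(r,r')$ equals the $j$th nonzero value of $d$. In both cases $\kappa$ is neutral, $\kappa(r,r)=0$, and
\[
d^N(E,F)=\Psi\Big(\sum_i\kappa(E_i,F_i)\Big)
\]
for a nondecreasing function $\Psi$ on $\reals^q_+$. Indeed, since $N$ is monotone and symmetric, we may take $\Psi(z)$ to be the largest distance among pairs of elections whose total $\kappa$ is at most $z$.

Fix $a$, and let $g(r,r')=(\sigma_{ac}(r')-\sigma_{ac}(r))_{c\neq a}$ be the gain to $a$ from changing $r$ to $r'$.

\begin{defn}
Let $w$ be a vector of nonnegative weights on $L(C)$. A pair $(u,z)\in\reals^{m-1}\times\reals^q_+$ is \hl{feasible for $w$} if there is a nonnegative matrix $A$ with row sums $w$ such that
\[
\sum_{r,r'}A_{rr'}g(r,r')\geq u,\qquad\sum_{r,r'}A_{rr'}\kappa(r,r')\leq z.
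\]
Let $\Phi(u)\in[0,\infty]$ be the infimum of $\Psi(z)$ over those $z$ for which $(u,z)$ is feasible for the uniform weights $w_r=n/m!$.
\end{defn}

By neutrality, $\Phi$ is invariant under permuting coordinates and is the same function for every $a$. By linear programming duality, $(u,z)$ is feasible for $w$ if and only if
\begin{equation}\label{eq:dual}
\lambda\cdot u-\mu\cdot z\leq\sum_rw_rh_{\lambda\mu}(r),
\quad\text{where}\quad
h_{\lambda\mu}(r)=\max_{r'}\big(\lambda\cdot g(r,r')-\mu\cdot\kappa(r,r')\big),
\end{equation}
for all probability vectors $\lambda$ and all $\mu\in\reals^q_+$. (The constraints with $\lambda=0$ hold because $z\geq0$.) Note that $0\leq h_{\lambda\mu}\leq2$.

\begin{defn}
Let $T_j(u)$ be the mean of the $j$ largest coordinates of $u$. We write $u\preceq u'$ if $T_j(u)\leq T_j(u')$ for all $j$; this is \hl{weak majorization}. A function is \hl{$\preceq$-monotone} if its value at $u$ is at most its value at $u'$ whenever $u\preceq u'$.
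\end{defn}

\begin{prop}\label{prop:schur}
The function $\Phi$ is $\preceq$-monotone.
\end{prop}

\begin{proof}
Suppose that $u\preceq u'$ and that $(u',z)$ is feasible for the uniform weights. Given $\lambda$, let $\lambda'$ be its rearrangement in the same order as $u'$. The rearrangement inequality and summation by parts give $\lambda\cdot u\leq\lambda'\cdot u'$. By neutrality, the right side of \eqref{eq:dual} is the same for $\lambda$ and $\lambda'$. So $(u,z)$ is feasible too.
\end{proof}

\subsection{Approximation of scores}

\begin{prop}\label{prop:reduce}
For regular votewise distances, suppose that $n\to\infty$ and $n\geq(qm)^5$. With high probability, for all $a$ and all $|t|\leq2\sqrt n$,
\[
\Phi\big(t-2n^{0.4}-M_a(E)\big)\leq f_a(E,t)\leq\Phi\big(t+2n^{0.4}-M_a(E)\big).
\]
\end{prop}

\begin{proof}
Put $D=n^{0.55}$ and $\rho=n^{0.4}$. Let $S=\sum_ih_{\lambda\mu}(E_i)$ and $\bar S=\EE S$. These are the right sides of \eqref{eq:dual} for the vote counts of $E$ and for the uniform weights. We first show that with high probability
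\begin{equation}\label{eq:uniform}
|\min(D,S)-\min(D,\bar S)|\leq\rho\qquad\text{for all }a,\lambda,\mu.
\end{equation}

Fix $a,\lambda,\mu$. If $\bar S\leq D$, then $S$ has variance at most $2D$. By Bernstein's inequality, for large $n$ we have $|S-\bar S|\leq\rho/2$ except with probability at most $2\exp(-n^{0.22})$. If $\bar S>D$, the same argument applied to $(D/\bar S)S$ gives $S\geq D-\rho/2$.

To cover all $\lambda,\mu$, observe that $h_{\lambda\mu}$ is unchanged if every term $\mu_j\kappa_j(r,r')$ is replaced by its minimum with $2$. Group the pairs $(\lambda,\mu)$ into classes according to the integers
\[
\lfloor mn\lambda_c\rfloor\quad\text{and}\quad
\lfloor qn\min(2,\mu_j\kappa_j(r,r'))\rfloor\qquad\text{for all }c,j,r,r'.
\]
Within a class, $h_{\lambda\mu}(r)$ varies by at most $3/n$, so $S$ and $\bar S$ vary by at most $3$. For fixed $j$, the second array is nondecreasing in $\mu_j$, so it takes at most $2qn(m!)^2+1$ values. The number of classes is therefore at most
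\[
(mn+1)^m\big(2qn(m!)^2+1\big)^q=\exp(O(qm\log n))=\exp(O(n^{0.2}\log n)).
\]
A union bound over $a$ and one representative of each class proves \eqref{eq:uniform}.

Assume \eqref{eq:uniform}. If $u\leq D$, the left side of \eqref{eq:dual} is at most $D$. Hence, if such a pair $(u,z)$ is feasible for one of our two weight vectors, then $(u-\rho,z)$ is feasible for the other. We apply this with $u=t-M_a(E)$. By Hoeffding's inequality we may assume that $u+2\rho\leq D$ for all $a$ and $t$ in question.

If $F$ attains $f_a(E,t)$ and $z=\sum_i\kappa(E_i,F_i)$, then $(u,z)$ is feasible for the vote counts. So $\Phi(u-\rho)\leq\Psi(z)=f_a(E,t)$, which gives the first inequality.

Conversely, suppose that $(u+2\rho,z)$ is feasible for the uniform weights. Then $(u+\rho,z)$ is feasible for the vote counts. Thus we can assign to each voter a probability distribution on new rankings, with total expected gain at least $u+\rho$ and total expected $\kappa$ at most $z$. We round this as in the Shapley--Folkman lemma. The assignments form a polytope defined by nonnegativity, $n$ equations and $m-1+q$ inequalities. A vertex has at most $n+m-1+q$ nonzero entries, so at most $m-1+q\leq n^{0.2}$ voters are split between rankings.

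Give the split voters their original votes. This does not increase the total $\kappa$, and it reduces each gain by at most $2n^{0.2}\leq\rho$. We obtain $F$ with $M_a(F)\geq t$ and $d^N(E,F)\leq\Psi(z)$. Taking the infimum over $z$ gives the second inequality.
\end{proof}

The agreement between the rules of Dodgson and Tideman \cite{MPS2008} thus has a counterpart for every regular distance.

\begin{cor}\label{cor:tournament}
Under the assumptions of Proposition~\ref{prop:reduce}, with high probability the winner of $\R(\cond,d^N)$ is the unique minimizer of $\Phi(1-M_a(E))$.
\end{cor}

\begin{proof}
By Proposition~\ref{prop:lower}, with high probability some $a$ leads by $k=\lceil n^{0.4}\rceil$. Then for $b\neq a$,
\[
\Phi(1-M_a(E))\leq f_a(E,1+2k)<f_b(E,1-2k)\leq\Phi(1-M_b(E)).\qedhere
\]
\end{proof}

\section{Analysis of Gaussian tournaments}\label{s:gauss}

Let $X_a$ ($a\in C$) and $Z_{ac}=-Z_{ca}$ (one for each unordered pair) be independent standard normal variables. Put
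\[
G_{ac}=X_a-X_c+Z_{ac},\qquad Y_a=(X_c-Z_{ac})_{c\neq a}.
\]
Thus the vector $G_a=(G_{ac})_{c\neq a}$ equals $X_a-Y_a$. The entries of $Y_a$ are independent normal variables of variance $2$, and they are independent of $X_a$.

This is the usual model for pairwise margins under impartial culture (see \cite{Moss}). The array $G/\sqrt3$ has the same covariance as $\sigma$: variances are $1$, the entries $ab$ and $ac$ have covariance $1/3$, and disjoint pairs are uncorrelated.

Zhai \cite[Theorem 1.1]{Zhai} proved the following. A sum of $n$ independent, identically distributed, centred vectors in $\reals^j$, each of Euclidean norm at most $B$, can be coupled with a Gaussian vector of the same covariance so that their root mean square distance is at most $5\sqrt j\,B(1+\log n)$. For the pairwise margins, $j=B^2=\binom m2$. So if $n\to\infty$ and $n\geq m^5$, there is a coupling in which, with high probability,
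\begin{equation}\label{eq:couple}
\big|M_{ac}(E)-\sqrt{n/3}\,G_{ac}\big|\leq n^{0.45}\qquad\text{for all }a\neq c.
\end{equation}

The next result holds for a simple reason. Only candidates with very large $X_a$ can win, and that far out the normal tail is nearly exponential. Raising a threshold then costs a fixed factor in probability, wherever the threshold lies. The same property of the exponential underlies the invariance of competing particle systems studied by Ruzmaikina and Aizenman \cite{RuAi2005}.

\begin{prop}\label{prop:gauss}
Let $m\to\infty$, put $\beta=\sqrt{2\log m}$, and suppose that $s\beta\to\xi\in(0,\infty)$. For any measurable $\preceq$-monotone functions $\Phi:\reals^{m-1}\to\reals\cup\{\infty\}$,
\[
\limsup\PP\big(\text{for some }a,\ \Phi(s-G_a)<\Phi(-s-G_b)\text{ for all }b\neq a\big)\leq e^{-2\xi}.
\]
\end{prop}

\begin{proof}
Put $\varepsilon=m^{-1/4}$ and $H=\{a:X_a\geq\beta-10\}$. Define
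\[
\widetilde Y_a=\big(\min(X_c,\beta-10)-Z_{ac}\big)_{c\neq a}\leq Y_a.
\]
We first show that the following hold with high probability.
\begin{enumerate}
\item[(a)] $\max_aX_a\leq\beta+1$ and $|H|\leq e^{11\beta}$, and at least two candidates $b$ have $X_b\geq\beta-1$.
\item[(b)] $Y_b\preceq Y_a+8$ for every $a$ and every $b$ with $X_b\geq\beta-1$.
\item[(c)] $Y_a\preceq\widetilde Y_a+\varepsilon$ for every $a\in H$.
\end{enumerate}

Statement (a) follows from $mQ(\beta+1)\leq e^{-\beta}$, from $mQ(\beta-10)\leq e^{10\beta}$, and from $(m-1)Q(\beta-1)\geq e^{\beta/2}$ for large $m$.

For (b), note that $T_j(Y_a)$ is a $\sqrt{2/j}$-Lipschitz function of a standard Gaussian vector, and that its mean does not depend on $a$. For $j\geq\log m$ it is within $4$ of its mean except with probability at most $2e^{-4j}\leq2m^{-4}$. A union bound deals with all $a$ and all such $j$.

Now consider $j<\log m$. By Chernoff's inequality and a union bound, with high probability every $Y_a$ has at least $\log m$ entries exceeding $\sqrt2(\beta-1)$. The probability that some $b$ has both $X_b\geq\beta-1$ and an entry of $Y_b$ above $\sqrt2(\beta+2)$ is at most $m^2Q(\beta-1)Q(\beta+2)\leq e^{-\beta}$. Since $3\sqrt2<8$, this proves (b).

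For (c), condition on $X$ satisfying (a). With high probability $|Z_{ac}|\leq\beta/20$ for all distinct $a,c\in H$, because $e^{22\beta}Q(\beta/20)\to0$. Then for $a\in H$, the entries of $Y_a$ indexed by $H$ are below $1.1\beta$. On the other hand, $Q(1.1\beta/\sqrt2)=m^{-0.605-o(1)}$. So, unconditionally, with high probability every $Y_a$ has at least $m^{1/3}$ entries above $1.1\beta$.

For $a\in H$ and $j\leq m^{1/3}$, the $j$ largest entries of $Y_a$ therefore appear unchanged in $\widetilde Y_a$. For larger $j$, use the fact that $Y_a-\widetilde Y_a$ has at most $|H|$ nonzero entries, each at most $11$. This gives
\[
T_j(Y_a)-T_j(\widetilde Y_a)\leq11e^{11\beta}m^{-1/3}\leq\varepsilon
\]
for large $m$, and proves (c).

For $a\in H$ define
\[
\phi_a(x)=\Phi(\widetilde Y_a+\varepsilon-s-x),\qquad
I_a=\{x\in\reals:\phi_a(x)<\phi_b(X_b)\text{ for all }b\in H\setminus\{a\}\}.
\]
Since $\phi_a$ is nonincreasing, $I_a$ is closed upwards. The events $\{a\in H,\ X_a\in I_a\}$ are pairwise disjoint. Put $\delta=2s-\varepsilon$, which is positive for large $m$.

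Assume (a)--(c), and let $a$ be as in the statement. We claim that
\begin{equation}\label{eq:witness}
a\in H,\qquad I_a\subseteq(\beta-10,\infty),\qquad X_a-\delta\in I_a.
\end{equation}
Choose $b\neq a$ with $X_b\geq\beta-1$. By (b), $Y_b-X_b\preceq Y_a+9-\beta$. If $X_a\leq\beta-9$, this gives $-s-G_b\preceq s-G_a$, contrary to the choice of $a$. So $a\in H$. For $x\leq\beta-10$, statement (c) now gives
\[
\widetilde Y_b-X_b\preceq Y_a+9-\beta\preceq\widetilde Y_a-x.
\]
Thus $\phi_b(X_b)\leq\phi_a(x)$, and $x\notin I_a$. Finally, for every $c\in H\setminus\{a\}$,
\[
\phi_a(X_a-\delta)=\Phi(\widetilde Y_a+s-X_a)\leq\Phi(s-G_a)<\Phi(-s-G_c)\leq\phi_c(X_c).
\]
This proves \eqref{eq:witness}.

It remains to bound the probability of \eqref{eq:witness}, and for this we no longer assume (a)--(c). Fix $a$, and condition on $Z$, on all $X_c$ with $c\neq a$, and on the event $a\in H$. This determines every $\widetilde Y_c$, and hence $I_a$. The variable $X_a$ is standard normal conditioned to be at least $\beta-10$. If $I_a\subseteq(\beta-10,\infty)$, then by \eqref{eq:tail} the conditional probability of $X_a-\delta\in I_a$ is at most $e^{-\delta(\beta-10)}$ times that of $X_a\in I_a$. So the probability that \eqref{eq:witness} holds for some $a$ is at most
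\[
e^{-\delta(\beta-10)}\sum_a\PP(a\in H,\ X_a\in I_a)\leq e^{-\delta(\beta-10)}\longrightarrow e^{-2\xi}.\qedhere
\]
\end{proof}

\section{The limit law}\label{s:law}

\begin{thm}\label{thm:main}
Consider any sequence of regular votewise distances $d^N$ with $m\to\infty$ and $n\geq(qm)^5$. (For $\ell^p$-norms the last condition is $n\geq m^5$.) Under impartial culture, the rules $\R(\cond,d^N)$ satisfy
\[
\PP\Big(\mov>x\sqrt{n/\log m}\Big)\longrightarrow e^{-4\sqrt6\,x}\quad\text{for every }x>0,
\qquad\text{and}\qquad
\EE\mov\sim\sqrt{\frac{n}{96\log m}}.
\]
\end{thm}

\begin{proof}
Corollary~\ref{cor:lower} gives the lower bound on the probability. For the upper bound let $k=\lfloor x\sqrt{n/\log m}\rfloor$. Eventually $n^{0.49}\leq k\leq\sqrt n$. Put
\[
\theta=\frac{m(m-1)(k-n^{0.4})}{n}\leq n^{-0.1},\qquad t^*=2k-n^{0.46}.
\]

For each ordered pair $a\neq b$, obtain $E^{ab}$ from $E$ as follows. Every voter who ranks $a$ first and $b$ last exchanges these two candidates, independently with probability $\theta$. The number $J_{ab}$ of changed votes is binomial with mean $k-n^{0.4}$. By Bernstein's inequality, with high probability
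\[
k-2n^{0.4}\leq J_{ab}\leq k\qquad\text{for all }a\neq b.
\]
Also $M_a(E)=M_a(E^{ab})+2J_{ab}$ and $M_b(E^{ab})=M_b(E)+2J_{ab}$.

Given $E_i$, or given $E_i^{ab}$, the probability that vote $i$ was changed is at most $\theta$. Apply Proposition~\ref{prop:resample} with $D=n^{0.55}$ and $\Lambda=\log n$, so that $\eta=o(n^{0.46})$. We use it from $E^{ab}$ to $E$ for $a$ at level $1$, and from $E$ to $E^{ab}$ for $b$ at level $-t^*$. In both cases $\gamma=2J_{ab}$, and the condition on the pairwise margins holds with high probability by Hoeffding's inequality. The exceptional events of that proposition have total probability at most $2m^3/n\to0$. Hence with high probability
\[
f_a(E,t^*)\leq f_a(E^{ab},1),\qquad f_b(E^{ab},1)\leq f_b(E,-t^*)\qquad\text{for all }a\neq b.
\]

Suppose in addition that $\mov(E)>k$, with winner $a$. Then $a$ is the unique winner of every $E^{ab}$. Therefore
\[
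f_a(E,t^*)<f_b(E,-t^*)\qquad\text{for all }b\neq a.
\]
Define $s$ by $s\sqrt{n/3}=t^*-2n^{0.4}-n^{0.45}$. Outside an event of probability $o(1)$, Proposition~\ref{prop:reduce} and \eqref{eq:couple} turn the last inequality into
\[
\Phi\big(\sqrt{n/3}\,(s-G_a)\big)<\Phi\big(\sqrt{n/3}\,(-s-G_b)\big)\qquad\text{for all }b\neq a.
\]
The function $u\mapsto\Phi(\sqrt{n/3}\,u)$ is $\preceq$-monotone by Proposition~\ref{prop:schur}, and $s\beta\to2\sqrt6\,x$. Proposition~\ref{prop:gauss} gives $\limsup\PP(\mov>k)\leq e^{-4\sqrt6\,x}$.

The rule is neutral, so Proposition~\ref{prop:iso} bounds $\PP(\mov>x\sqrt{n/\log m})$ by $2e^{-x/6}$ for all $x>0$. The statement about the mean follows by dominated convergence.
\end{proof}

Recall that the \hl{maximin} winners maximize $\min_cM_{ac}(E)$. The \hl{Young} winners minimize the number of voters who must be deleted to make them a Condorcet winner.

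\begin{cor}\label{cor:others}
If $m\to\infty$ and $n\geq m^5$, the conclusions of Theorem~\ref{thm:main} hold for the Dodgson, voter replacement, Young, maximin and Borda rules.
\end{cor}

\begin{proof}
The first two are cases of the theorem. Its proof needs only a neutral rule whose winners minimize $f_a(E,1)$, where $f_a$ is nondecreasing in the level and satisfies Propositions~\ref{prop:lead} (for $k\geq1$), \ref{prop:resample} and~\ref{prop:reduce} with a $\preceq$-monotone $\Phi$.

For maximin take $\Phi=T_1$, and for Borda's rule take $\Phi=T_{m-1}$. In each case put $f_a(E,t)=\Phi(t-M_a(E))$. The three propositions are immediate, since $\Phi$ is monotone and $\Phi(u+t)=\Phi(u)+t$.

For Young's rule, introduce a blank vote on which every $\sigma_{ac}$ is $0$. In defining $f_a$ and $\Phi$, allow each vote only to stay unchanged or to become blank at cost $1$. Gains still lie in $[-2,2]$, and scores at nonpositive levels are finite. The proofs of the three propositions and of Proposition~\ref{prop:schur} apply unchanged.
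\end{proof}

We finish with three examples in the range $m\to\infty$, $n\geq m^5$, showing the role of the hypotheses.

\begin{eg}[another consensus]\label{eg:plurality}
Under plurality, Bernstein's inequality shows that with high probability all scores are within $O(\sqrt{n\log m/m})$ of $n/m$. So the margin of $\R(\wunam,d_H^1)$ is $o(\sqrt{n/\log m})$ with high probability. Yet $\R(\wunam,d_K^1)$ obeys the limit law. For weak unanimity, even the order of the margin depends on the distance.
\end{eg}

For the other two examples we need one fact. By \eqref{eq:couple} and the proof of Proposition~\ref{prop:gauss}, with high probability every candidate loses some pairwise contest by at least $(\sqrt2-1-o(1))\beta\sqrt{n/3}$.

\begin{eg}[a norm that is not strictly monotone]
The rule $\R(\cond,d_H^\infty)$ selects all candidates unless there is a Condorcet winner. Its margin is therefore $0$ with high probability.
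\end{eg}

\begin{eg}[a distance that is not neutral]
Fix a candidate $c$. For $r\neq r'$, let $d(r,r')=1/(2n)$ if $r'$ is obtained from $r$ by moving $c$ to the top, and $d(r,r')=1$ otherwise. This is a quasimetric. The rule $\R(\cond,d^1)$ elects $c$ unless another candidate is a Condorcet winner. With high probability its margin is at least of order $\sqrt{n\log m}$.
\end{eg}

\section{Discussion and future work}\label{s:future}

Under impartial culture, our results give the following picture of votewise Condorcet rules.
\begin{itemize}
\item Every strict distance satisfies the same explicit lower bound on the margin of victory.
\item For regular distances with $n\to\infty$ and $n\geq(qm)^5$, the pairwise margins determine the winner with high probability.
\item If also $m\to\infty$, the limit law of the margin does not depend on the distance.
\item By Proposition~\ref{prop:iso}, no neutral rule has a mean margin larger than this by more than an absolute constant factor.
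\end{itemize}

Hadjibeyli and Wilson recommended that consensus sets be separated. By the measure used here, separation gives no guarantee: it holds for $\wunam$, and plurality has a much smaller margin than any of the rules above. In our proofs, it is the meeting of the sets $\cond_a$ at the centre of the vote simplex that makes the choice of distance irrelevant. Impartial culture concentrates near that centre, so our results do not describe the boundary elsewhere in the simplex.

Three questions remain open. First, the lower bound needs only $n/\log^3m\to\infty$, and we do not know whether the limit law holds throughout that range. The exponent $5$ has not been optimized. Second, the estimates in Section~\ref{s:gauss} take effect only for very large $m$. For small $m$, Corollary~\ref{cor:borda} gives a one-sided comparison, and it would be useful to know which distance gives the largest margin. Third, the margin of victory ignores the incentives of the voters whose votes change. Does the size of the smallest \emph{manipulating} coalition also have a limit law that is independent of the distance?

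\end{document}
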